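# The Smallest Usable Eigengap for Intensity Profile Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Intensity Profile Projection embeds a continuous-time dynamic network using the leading eigenvectors of the integrated squared intensity matrix. Its theory requires a relative eigengap that is constant up to a logarithm. We determine how small the gap can be. Take $n$ nodes, Lipschitz intensities of size $D/n$ and arbitrary rank, and retained eigenvalues of the largest possible order. Once $D$ exceeds a constant multiple of $\log^{5/4}n$, the subspace can be learned if and only if the relative gap is large compared with

$$(nD)^{-1/2}+(nD^2)^{-2/5}.$$

The first term is familiar from static matrices. The second is the price of continuous time, and it dominates when $D<n^{1/3}$. We find the minimax errors of the subspace, the eigenvalues and the node trajectories, with no logarithmic loss. The optimal estimator is explicit and does not need to know the gap. We also construct a network with relative gap of order $D^{-2/3}$ on which the original histogram algorithm returns a subspace orthogonal to its target, for every number of bins up to $n^2$.

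## 1 Introduction

A spectral embedding keeps some directions of a network and discards the rest. When the last direction kept is much stronger than the first one discarded, perturbation theory shows that the cut can be made from noisy data. Spectra often decay without such a break, so it matters how narrow the break may be.

We answer this question for Intensity Profile Projection (IPP), the method of Modell et al. [1] for time-stamped interactions. If $\Lambda(t)$ is the matrix of interaction intensities, IPP aims to project its rows onto the leading $d$-dimensional eigenspace of $\Sigma=\int_0^1\Lambda^2(t)\,dt$. Let $D/n$ bound the intensities, and let $\gamma$ be the gap after the $d$th eigenvalue of $\Sigma/D^2$. We take $d\ge2$ fixed and the retained eigenvalues of this matrix to be of constant order. Assumption 3 of [1] then forces $\gamma\gtrsim1/\log D$, and that paper's discussion identifies the absence of a gap as a practical limitation.

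For a fixed relative Lipschitz constant and at least polylogarithmic $D$, we prove the following.

1. *The threshold.* The subspace can be estimated consistently if and only if $\gamma\gg(nD)^{-1/2}+(nD^2)^{-2/5}$. This is of order $1/n$ in dense networks, and $n^{-2/5}$ up to logarithms when $D$ is polylogarithmic.
2. *The rates.* For every gap, we give matching upper and lower bounds for the subspace, the eigenvalues and the uniform trajectory error studied in [1].
3. *A limit of the original algorithm.* Histogram IPP can fail completely at $\gamma\asymp D^{-2/3}$, so no sharper analysis of it could reach the threshold.

The exponent $2/5$ arises because $\Sigma$ is quadratic in $\Lambda$. Fluctuations too brief to be seen at any one node still add up across nodes, and they can exchange two nearly tied directions. In a sparse network, measuring them requires bins in which most nodes have no events. The main difficulty is to use such bins without letting their noise overwhelm the eigenproblem.

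**Related work.** Later theory for continuous-time spectral embedding [2, 3] assumes an exactly low-rank model and retains the whole signal subspace. So do the bias-adjusted method of Lei and Lin [4] and the recent minimax theory of Agterberg [5] for multiple matrices. In those settings no signal direction competes with the retained ones.

The closest result on small gaps is due to Cheng, Wei and Chen [6], building on [7]. They treat a static low-rank matrix with independent asymmetric noise. In our normalisation their eigenvector bound is $\sqrt{\log n}\,\{D^{-1/2}+(nD)^{-1/2}/\gamma\}$, and they prove nearly matching Gaussian lower bounds. We show that this dependence on the gap is unattainable in sparse continuous-time networks, and we find the correct one without a rank assumption.

Several of our tools are borrowed. Splitting data to create asymmetry appears in [7, 8]. Elbows for quadratic functionals, and lower bounds by random oscillations, go back to Bickel and Ritov [9]. Estimating the terms of an expansion from independent subsamples is used in [10]. Truncating products of resolutions along a hyperbola is due to Robins et al. [11]. Lemma 1 is the classical Feshbach–Schur reduction [12], and the gap-free term in Theorem 2 is the usual uniform rate for a Lipschitz function [13].

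## 2 Projection with a small eigengap

**Data.** For each pair $i<j$ in $[n]$, we observe the times in $[0,1]$ at which $i$ and $j$ interact.

**Model.** As in [1], these are independent Poisson processes, whose intensities $\lambda_{ij}(t)$ form a symmetric matrix $\Lambda(t)$. Its diagonal is unobserved and need not vanish. The intensities are bounded by $\rho\le1$ and have Lipschitz constant $\rho L$, where $L\ge1$ is the quantity called $L_0$ in [1]. Put

$$D=n\rho,\qquad A(t)=\Lambda(t)/D,\qquad S=\int_0^1A^2(t)\,dt=\Sigma/D^2 .$$

The eigenvalues $s_1\ge\dots\ge s_n\ge0$ of $S$ sum to at most one. Let $U\in\mathbb R^{n\times d}$ contain its top $d$ orthonormal eigenvectors. Our targets are $s_1,\dots,s_d$, the projector $P=UU^\top$, and the trajectories $X_i(t)=U^\top\Lambda_i(t)$, where $\Lambda_i(t)$ is the $i$th row of $\Lambda(t)$.

**Procedure.** Assign the events independently and uniformly to three parts, one for each stage.

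1. **Pilot.** Find $V\in\mathbb R^{n\times k}$, with a bounded number of orthonormal columns, such that $\|QS\|$ is small for $Q=I-VV^\top$. This needs no gap, because $s_{k+1}\le1/(k+1)$.
2. **Subspace learning.** Estimate a $k\times k$ eigenproblem that encodes the leading eigenpairs of $S$ exactly, and solve it.
3. **Projection.** Project histogram intensity profiles onto the learned subspace.

The second stage rests on the following lemma, proved in Appendix A. Write $\mu_a(\cdot)$ for the $a$th largest eigenvalue, and define

$$Z_r=S(QS)^{r-1}V,\qquad F(z)=\sum_{r\ge1}z^{1-r}V^\top Z_r,\qquad \Phi(z)=V+\sum_{r\ge1}z^{-r}QZ_r .$$

**Lemma 1.** *Suppose $\|QS\|\le\theta$. For $z>\theta$, both series converge, $F(z)$ is symmetric, and*

$$(S-zI)\Phi(z)=V\{F(z)-zI\}.$$

*If $s_a>\theta$, then $a\le k$ and $\mu_a(F(s_a))=s_a$.*

### 2.1 Splitting the events

To divide a part into $r$ *folds*, give each of its events a uniform label in $[r]\times\{1,2\}$ and a uniform orientation, $(i,j)$ or $(j,i)$. Each fold then consists of two $n\times n$ arrays $N,N'$ of Poisson processes with zero diagonal. All off-diagonal entries of all arrays are independent, with intensities $p\lambda_{ij}$, where $p=1/(12r)$.

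Let $M_0=\lceil(L^2D)^{2/5}\rceil$. Let $\Psi_0$ be the $L^2$-normalised indicators of $M_0$ equal bins. For $\ell\ge1$, let $\Psi_\ell$ be the normalised Haar wavelets supported on $2^{\ell-1}M_0$ equal bins. Together these form an orthonormal basis of $L^2[0,1]$. With $A_\psi=\int\psi A$, Parseval's identity gives

$$S=\sum_{\ell\ge0}\Delta_\ell,\qquad \Delta_\ell=\sum_{\psi\in\Psi_\ell}A_\psi^2 .$$

Writing $N(\psi)=\int\psi\,dN$, each fold provides the estimate

$$\hat\Delta_\ell=(pD)^{-2}\sum_{\psi\in\Psi_\ell}N(\psi)N'(\psi).$$

### 2.2 Subspace learning

For each $r$, divide the second part afresh into $r$ folds. With superscripts indexing the folds, estimate $Z_r$ by

$$\hat Z_{r,j}=\sum_{\substack{\ell_1,\dots,\ell_r\ge0\\ \ell_1+\dots+\ell_r\le j}}\hat\Delta^{(r)}_{\ell_r}\,Q\,\hat\Delta^{(r-1)}_{\ell_{r-1}}\cdots Q\,\hat\Delta^{(1)}_{\ell_1}V. \tag{1}$$

The constraint is on the *sum* of the levels, so a very fine factor is only ever multiplied by coarse ones.

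**Algorithm 1.** *Input:* the events and $d,\rho,L,\tau$, where $\tau$ is a lower bound on $s_d$. Set

$$\theta=\frac{\tau}{4000d},\qquad k=\lceil2/\theta\rceil,\qquad K=\lceil\log_2n\rceil,\qquad J=\lceil\tfrac15\log_2n\rceil .$$

1. Compute $\hat\Delta_0$ from the first part, using one fold. Let $V$ contain its top $k$ left singular vectors.
2. With $\operatorname{sym}(B)=(B+B^\top)/2$, form
$$\hat F(z)=\sum_{r=1}^Kz^{1-r}\operatorname{sym}(V^\top\hat Z_{r,J}),\qquad \hat\Phi(z)=V+\sum_{r=1}^Kz^{-r}Q\hat Z_{r,0}.$$
3. For $a\le d$, let $\hat s_a$ be the solution in $[\tau/2,2]$ of $\mu_a(\hat F(z))=z$. Let $c_a$ be a corresponding unit eigenvector, chosen orthonormally where solutions coincide.
4. Let $\hat U$ be an orthonormal basis for the span of $\hat\Phi(\hat s_a)c_a$, $a\le d$.

*Output:* $\hat s_1,\dots,\hat s_d$ and $\hat P=\hat U\hat U^\top$. If step 3 has no unique solution, or the span has dimension below $d$, take $\hat s_a=1$ and any orthonormal $\hat U$.

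The sums (1) can be evaluated recursively over the partial sums of the levels. Step 2 thus needs $O(\log^4n)$ applications of a matrix $\hat\Delta_\ell$ to an $n\times k$ matrix. Each takes time linear in $n$ plus the number of events.

### 2.3 Projection

Obtain $\check U$ by projecting each row of $\hat U$ onto the ball of radius $(\tau n)^{-1/2}$. Let $\hat\Lambda$ be three times the histogram estimate from the third part, with $M_*=\lceil(L^2D/\log n)^{1/3}\rceil$ bins. Set

$$\hat X_i(t)=\check U^\top\hat\Lambda_i(t). \tag{2}$$

One linear map serves all nodes and times, so the structural and temporal coherence of [1] are retained.

## 3 Estimation theory

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$ and $\tau$, which are fixed. The parameters $\rho,L,\gamma$ may vary with $n$. Statements hold for all sufficiently large $n$, and $o(1)$ terms are uniform in these parameters.

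**Assumption 1** (Bounded Lipschitz intensities). Each $\lambda_{ij}$ takes values in $[0,\rho]$ and is $\rho L$-Lipschitz.

**Assumption 2** (Strong retained directions). $s_d\ge\tau$.

**Assumption 3** (Eigengap). $s_d-s_{d+1}\ge\gamma$, where $0<\gamma\le\tau$.

**Assumption 4** (Enough events). $D\ge C_0L^{1/2}\log^{5/4}n$ for a sufficiently large $C_0=C_0(d,\tau)$.

Let $\mathcal F_\gamma$ be the class of intensity matrices satisfying Assumptions 1–3. It places no condition on rank or residuals. For comparison with Assumption 4, the theory in [1] needs $D\gtrsim M\log^3n$ with $M$ bins, and its bound is informative only when $M\gg L$.

Our rates involve the two values $m=1$ and $m=n$ of

$$\varepsilon_m=\frac1{\sqrt{mD}}+\Big(\frac{L}{mD^2}\Big)^{2/5}.$$

They describe the accuracy available from the events of one node and from those of the whole network. Infima below range over all estimators, including randomised ones.

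**Theorem 1.** *Let $d\ge2$ and $0<\tau\le(64d)^{-2}$. Under Assumption 4,*

$$\inf_{\hat P}\sup_{\mathcal F_\gamma}\mathbb E\|\hat P-P\|\asymp\min\Big\{1,\ \varepsilon_1+\frac{\varepsilon_n}{\gamma}\Big\},\qquad \inf_{\hat s}\sup_{\mathcal F_\gamma}\mathbb E\max_{a\le d}|\hat s_a-s_a|\asymp\varepsilon_n .$$

*Algorithm 1 attains both rates. The upper bounds hold for every $d\ge1$ and $\tau\in(0,1]$, and the eigenvalue bound needs no gap. The lower bounds hold even if all intensities lie in $[\rho/4,3\rho/4]$.*

The gap in [1] is $\delta=D(\sqrt{s_d}-\sqrt{s_{d+1}})$, which is of order $D(s_d-s_{d+1})$ under Assumption 2. Since Assumption 4 gives $\varepsilon_1\to0$, we obtain the following.

**Corollary 1.** *In the setting of Theorem 1, the subspace can be estimated consistently, uniformly over $\mathcal F_\gamma$, if and only if $\gamma/\varepsilon_n\to\infty$. In the units of [1], this condition is*

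$$\delta\gg\sqrt\rho+(L^2\rho/n)^{1/5}.$$

The corresponding requirement in [1] implies $\delta\gtrsim n\rho/\log(n\rho)$.

For trajectories we use the loss of [1], divided by the largest possible norm of a representation:

$$\operatorname{err}(\hat X)=\frac1{\rho\sqrt n}\ \min_{W\text{ orthogonal}}\ \max_{i}\sup_{t}\|W\hat X_i(t)-X_i(t)\| .$$

**Theorem 2.** *In the setting of Theorem 1, suppose also that $D\ge L\log n$. Then*

$$\inf_{\hat X}\sup_{\mathcal F_\gamma}\mathbb E\operatorname{err}(\hat X)\asymp\min\Big\{1,\ \Big(\frac{L\log n}{D}\Big)^{1/3}+\frac{\varepsilon_n}{\gamma}\Big\},$$

*and the estimator (2) attains this rate.*

At a constant gap, the bound of [1] optimised over the number of bins is $(L\log^5n/D)^{1/3}$. Theorem 2 gives the exact logarithm and shows that the rate survives polynomially small gaps. The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

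### 3.1 Two bias-variance trade-offs

The rates can be understood informally as follows. With $M$ bins, the bias in $S$ is of order $(L/M)^2$. Applying the estimate of $S$ to a unit vector produces noise of norm about $D^{-1/2}+\sqrt M/D$, and balancing these terms gives $\varepsilon_1$. The component of the noise along any fixed direction is smaller by a factor $\sqrt n$, and balancing again gives $\varepsilon_n$. Only boundedly many directions compete with the retained ones, so only this second error is divided by $\gamma$.

The second term of $\varepsilon_n$ dominates when $D^3<nL^4$. The finest resolution is then $M\asymp(nL^4D^2)^{1/5}>D$, so there are more bins than events per node. Such bins are necessary. The common intensities $\rho/2$ and $\rho\{1/2+\kappa\sin(2\pi Mt)\}$ give identically distributed counts in $M$ bins. Yet their values of $s_1$ differ by $\kappa^2/2$, and Assumption 1 allows $\kappa\asymp\min\{1,L/M\}$.

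When $D^8\ll nL^4$, the noise level $\sqrt M/D$ at this resolution is much larger than $\|S\|$. The truncation in (1) prevents this noise from being raised to a power.

## 4 An example: steady and pulsing communities

Histogram IPP takes $\hat U$ to be the top $d$ eigenvectors of $\int\hat\Lambda^2$, where $\hat\Lambda$ is the $M$-bin histogram of all the events, and returns $\hat X_i(t)=\hat U^\top\hat\Lambda_i(t)$.

**Theorem 3.** *Fix $d\ge1$, and suppose $D\ge\log^7n$ and $1\le L\le D$. There is an intensity matrix satisfying Assumption 1, with $s_d\ge1/(64d^2)$ and*

$$s_d-s_{d+1}\asymp(L/D)^{2/3},$$

*such that, with probability at least $1-1/n$, histogram IPP has $\hat U^\top U=0$ simultaneously for all $M\le n^2$. On this event it places at least $n/3$ nodes at the origin at all times, although these nodes have $\|X_i(t)\|\gtrsim\rho\sqrt n$.*

The network has $d$ communities with oscillating intensity and $d$ slightly weaker ones with constant intensity. Smoothing weakens the oscillating communities. Poisson noise favours the constant ones, which have more events. Both effects push the eigenvalues towards the wrong order, so even an oracle choice of $M$ fails.

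On this network $\varepsilon_n/(s_d-s_{d+1})\lesssim n^{-1/3}$, so Algorithm 1 estimates the subspace consistently. Theorem 3 is proved in Appendix D.

## 5 Discussion

A visible break in the spectrum is not needed to learn the IPP representation. Nearly tied directions can be separated by pooling events across the network, and in sparse networks the limit is set by fast fluctuations of the intensities.

Our results have several limitations. We keep $\tau$ fixed, whereas [1] allows $s_d$ to decay logarithmically. Our bounds are in expectation, and the lower bounds assume $d\ge2$. Algorithm 1 uses $\rho$, $L$ and $\tau$, and its constants were chosen to simplify the proof. Adaptation to an unknown $L$, and the exact rate when Assumption 4 fails, remain open.

## References

[1] A. Modell, I. Gallagher, E. Ceccherini, N. Whiteley and P. Rubin-Delanchy. Intensity Profile Projection: a framework for continuous-time representation learning for dynamic networks. *NeurIPS*, 2023. arXiv:2306.06155.

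[2] R. Romero, T. De Bie, N. Heard and A. Modell. Multiresolution analysis and statistical thresholding on dynamic networks. *NeurIPS*, 2025. arXiv:2506.01208.

[3] J. Corneck, E. A. K. Cohen and F. Sanna Passino. Spectral embedding of inhomogeneous Poisson processes on multiplex networks. arXiv:2601.16784, 2026.

[4] J. Lei and K. Z. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. *J. Amer. Statist. Assoc.*, 2023.

[5] J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.

[6] C. Cheng, Y. Wei and Y. Chen. Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise. *IEEE Trans. Inform. Theory*, 2021. arXiv:2001.04620.

[7] Y. Chen, C. Cheng and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.*, 2021.

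[8] C. Bordenave, S. Coste and R. R. Nadakuditi. Detection thresholds in very sparse matrix completion. *Found. Comput. Math.*, 2023.

[9] P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.

[10] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv preprint, 2023.

[11] J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.

[12] G. Dusson, I. M. Sigal and B. Stamm. The Feshbach–Schur map and perturbation theory. In *Partial Differential Equations, Spectral Theory, and Mathematical Physics*, EMS, 2021.

[13] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[14] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

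# Appendix

## A Proof of Lemma 1

We have $QZ_r=(QS)^rV$. For $r\ge2$, we also have $V^\top Z_r=(QSV)^\top(QSQ)^{r-2}(QSV)$. Hence

$$\|QZ_r\|\le\theta^r\quad(r\ge1),\qquad \|V^\top Z_r\|\le\theta^r\quad(r\ge2), \tag{3}$$

and convergence and symmetry follow. Shifting the summation index gives $QS\Phi(z)=zQ\Phi(z)$. Also $V^\top S\Phi(z)=F(z)$ and $V^\top\Phi(z)=I$. These three relations give the stated identity.

Write $S-zI$ in blocks according to the ranges of $V$ and $Q$. The second diagonal block is negative definite. By the Neumann series, its Schur complement is $F(z)-zI$. Sylvester's law of inertia shows that $S-zI$ and $F(z)-zI$ have equally many positive eigenvalues and equally many zero eigenvalues. At $z=s_a$, fewer than $a$ are positive and at least $a$ are nonnegative. Thus $a\le k$ and $\mu_a(F(s_a))=s_a$. ∎

## B Proof of the upper bounds

### B.1 Prerequisites

**Lemma 2** (Matrix Bernstein; [14, Theorem 1.6]). *Let $Y_x$ be finitely many independent centred random matrices of the same shape, with both dimensions at most $n$ and $\|Y_x\|\le R$. Suppose $\|\sum\mathbb EY_xY_x^\top\|$ and $\|\sum\mathbb EY_x^\top Y_x\|$ are at most $v$. Then*

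$$\mathbb P\Big(\Big\|\sum Y_x\Big\|>t\Big)\le2n\exp\Big(-\frac{t^2}{2v+2Rt/3}\Big).$$

The same bound holds for $Y_x=(N_x-\mathbb EN_x)H_x$, where the $N_x$ are independent Poisson variables and the $H_x$ are deterministic with $\|H_x\|\le R$. To see this, approximate each $N_x$ by a sum of Bernoulli variables and pass to the limit. In both cases the norm is at most a universal multiple of $\sqrt{v\log n}+R\log n$, except with probability $n^{-30}$.

We also use Weyl's inequality and the following form of the Davis–Kahan theorem. If a symmetric matrix $T$ has gap $g$ after its $d$th eigenvalue, then the top-$d$ projectors of $T$ and of a symmetric $T'$ differ in norm by at most $2\|T-T'\|/g$.

### B.2 Consequences of the assumptions

Put $\eta=(L/D^2)^{2/5}$. The definitions and Assumption 4 give

$$\frac{L^2}{M_0^2}\le\eta,\qquad M_0\le2\eta^2D^2,\qquad \frac1D\le\eta,\qquad \frac1n\le\varepsilon_n\le\varepsilon_1=o(1).$$

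They also give $\eta\log n\le C_0^{-4/5}$ and $(\log n)/D\le1/C_0$. For large $C_0$, therefore,

$$K\eta\le\theta,\qquad K/D\le\theta^2. \tag{4}$$

Each entry of $A$ differs from its bin average on $2^\ell M_0$ bins by at most $L/(n2^\ell M_0)$. By Parseval's identity, the positive semidefinite matrix $\sum_{\ell'>\ell}\Delta_{\ell'}$ has trace at most $\eta4^{-\ell}$. Hence

$$\|S-\Delta_0\|\le\eta,\qquad \|\Delta_\ell\|\le4\eta\,4^{-\ell}\quad(\ell\ge1). \tag{5}$$

Setting the diagonal of $\Lambda$ to zero leaves the data unchanged and moves $S$ by at most $2/n$. Each eigenvalue therefore moves by at most $2\varepsilon_n$. If $\gamma\le8/n$, the subspace bound is trivial. Otherwise the gap remains at least $\gamma/2$, and $P$ moves by at most $4\varepsilon_n/\gamma$.

In Sections B.3, B.4 and E we may thus assume that the diagonal is zero and $s_d\ge3\tau/4$. For the subspace bound we may also assume $s_d-s_{d+1}\ge\gamma/2$. With zero diagonal, $\mathbb E\hat\Delta_\ell=\Delta_\ell$.

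### B.3 Technical propositions

The following are proved in Appendix E.

**Proposition 1.** *With probability at least $1-1/n$, the pilot satisfies $\|QS\|\le\theta$.*

**Proposition 2.** *Condition on a pilot with $\|QS\|\le\theta$. For $1\le r\le K$, $0\le j\le K$ and fixed unit vectors $x,y$,*

$$\|\mathbb E\hat Z_{r,j}-Z_r\|\le1000^r\theta^{r-2}\,\eta\,4^{-j},$$

$$\operatorname{sd}(y^\top\hat Z_{r,j}x)\le1000^r\theta^{r-2}\,n^{-1/2}\big(D^{-1/2}+\eta\,2^{j/2}\big).$$

### B.4 Eigenvalues and subspace

Condition on a pilot with $\|QS\|\le\theta$. Set $\hat Z_{r,j}=0$ for $r>K$, and define

$$\xi=\sum_{r\ge1}r(2/\tau)^r\|V^\top(\hat Z_{r,J}-Z_r)\|,\qquad \xi'=\sum_{r\ge1}(2/\tau)^r\|Q(\hat Z_{r,0}-Z_r)\| .$$

On $[\tau/2,2]$, both $\hat F-F$ and its derivative have norm at most $\xi$, and $\|\hat\Phi-\Phi\|\le\xi'$.

Apply Proposition 2, bounding the centred terms in Frobenius norm. They have $k^2$ entries in $\xi$ and $nk$ entries in $\xi'$. The sums over $r$ converge because $1000\theta\cdot2/\tau\le1/2$. By (3), the terms with $r>K$ contribute at most $2^{-K}\le1/n$. Since $4^{-J}+2^{J/2}n^{-1/2}\lesssim n^{-2/5}$, we obtain

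$$\mathbb E\xi\lesssim\varepsilon_n,\qquad \mathbb E\xi'\lesssim\varepsilon_1. \tag{6}$$

By Markov's inequality, $\xi>\tau/(8d)$ has probability $O(\varepsilon_n)$. Both losses are bounded, so this event and failure of the pilot contribute $O(\varepsilon_n)$ to the risks. Assume from now on that $\xi\le\tau/(8d)$.

*Eigenvalues.* By (3), the derivative of $F$ has norm at most $\sum_{r\ge2}(r-1)(2\theta/\tau)^r\le1/(4d)$. Hence $\hat F$ is $1/(2d)$-Lipschitz on $[\tau/2,2]$. The continuous function $z\mapsto\mu_a(\hat F(z))-z$ therefore decreases at rate at least $1/2$. By Lemma 1, its absolute value at $s_a\in[3\tau/4,1]$ is at most $\xi$. It has a unique zero $\hat s_a$ in the interval, and

$$|\hat s_a-s_a|\le2\xi. \tag{7}$$

With (6), this proves the eigenvalue bound.

*Linear independence.* By symmetry of $\hat F$,

$$(\hat s_a-\hat s_b)\,c_b^\top c_a=c_b^\top\{\hat F(\hat s_a)-\hat F(\hat s_b)\}c_a .$$

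So $|c_b^\top c_a|\le1/(2d)$ when $\hat s_a\ne\hat s_b$. When the two solutions coincide, the vectors are orthogonal by construction. The Gram matrix of $c_1,\dots,c_d$ is therefore at least $I/2$. Put $\hat w_a=\hat\Phi(\hat s_a)c_a$. Since $V^\top\hat w_a=c_a$, the matrix $(\hat w_1,\dots,\hat w_d)$ has smallest singular value at least $2^{-1/2}$.

*Subspace.* Put $w_a=\Phi(\hat s_a)c_a$. Then $\|w_a\|\le2$ and $\|\hat w_a-w_a\|\le\xi'$. Lemma 1 gives

$$\|(S-\hat s_aI)w_a\|=\|\{F(\hat s_a)-\hat F(\hat s_a)\}c_a\|\le\xi .$$

By (7), $\|(S-s_aI)w_a\|\le5\xi$. On the range of $I-P$, all eigenvalues of $S$ are at most $s_a-\gamma/2$. Hence $\|(I-P)w_a\|\le10\xi/\gamma$, and

$$\|\hat P-P\|=\|(I-P)\hat U\|\le\sqrt{2d}\,(\xi'+10\xi/\gamma).$$

Together with (6) and $\|\hat P-P\|\le1$, this proves the upper bounds in Theorem 1. ∎

### B.5 Trajectories

Restore the original diagonal, and put $\varepsilon_*=(L\log n/D)^{1/3}\le1$. The rows of $U$ satisfy $\tau\|U_i\|^2\le S_{ii}\le1/n$.

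Choose an orthogonal $W$ with $\|\hat UW-U\|_F\le\sqrt{2d}\,\|\hat P-P\|$. Projection onto a centred ball is a contraction and commutes with $W$, so the same bound holds for $\check U$. Also $\|\check U\|_F\le\sqrt d$. Decompose

$$W^\top\hat X_i-X_i=(\check UW-U)^\top\Lambda_i+W^\top\check U^\top(\mathbb E\hat\Lambda_i-\Lambda_i)+W^\top\check U^\top(\hat\Lambda_i-\mathbb E\hat\Lambda_i),$$

and divide by $\rho\sqrt n$. The first term is $O(\|\hat P-P\|)$. The second is $O(L/M_*+n^{-1/2})$, where $n^{-1/2}$ accounts for the diagonal.

For the third, condition on $\check U$, which is independent of $\hat\Lambda$. Apply Lemma 2 with $v\lesssim M_*\rho$ and $R\lesssim M_*/\sqrt n$. Take a union bound over the $nM_*\le2n^2$ node-bin pairs and integrate the tail. The expected maximum is at most a constant times

$$\sqrt{M_*\log n/D}+M_*\log n/D\lesssim\varepsilon_* .$$

Finally, $L/M_*$, $n^{-1/2}$ and $\varepsilon_1$ are all $O(\varepsilon_*)$. The upper bound in Theorem 2 now follows from Theorem 1. ∎

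## C Proof of the lower bounds

### C.1 Setup

Use the orthonormal cosine vectors

$$u_1=n^{-1/2}\mathbf 1,\qquad u_a(i)=\sqrt{2/n}\,\cos\{\pi(a-1)(i-\tfrac12)/n\},\quad 2\le a\le d+1 .$$

For $\alpha=1/(16d)$ and $\alpha'\in[0,\alpha)$, define the time-constant matrix

$$A^0=\tfrac12u_1u_1^\top+\alpha\sum_{a=2}^du_au_a^\top+\alpha'u_{d+1}u_{d+1}^\top .$$

The intensities $DA^0_{ij}$ lie in $[3\rho/8,5\rho/8]$. Write $S^0=(A^0)^2$ and $P^0=\sum_{a\le d}u_au_a^\top$, and let $\mathbb P_0$ be the law of the data. Note that $\gamma\le\tau\le\alpha^2/16$.

Let $\mathbb P_B$ be the law when $A(t)=A^0+B(t)$. The Poisson likelihood formula gives

$$\mathbb E_0\Big[\frac{d\mathbb P_B}{d\mathbb P_0}\frac{d\mathbb P_{B'}}{d\mathbb P_0}\Big]=\exp\langle B,B'\rangle,\qquad \langle B,B'\rangle=D\sum_{i<j}\int\frac{B_{ij}B'_{ij}}{A^0_{ij}},$$

and

$$\langle B,B\rangle\le2nD\int\|B\|_F^2. \tag{8}$$

For a mixture $\mathbb Q$ of such laws, put $\mathcal D(\mathbb Q)=\log\mathbb E_0(d\mathbb Q/d\mathbb P_0)^2$. We use two standard consequences of the Cauchy–Schwarz inequality.

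**(T1)** Every event $\mathcal A$ satisfies $\mathbb Q(\mathcal A)^2\le\mathrm e^{\mathcal D(\mathbb Q)}\,\mathbb P_0(\mathcal A)$.

**(T2)** Suppose $\mathcal D(\mathbb Q)\le1/100$, so that the total variation distance from $\mathbb P_0$ is below $1/10$. Suppose the base intensity belongs to $\mathcal F_\gamma$. Suppose also that, with prior probability $1-o(1)$, the alternative belongs to $\mathcal F_\gamma$ and increases a real functional by at least $x$. Then every estimator of that functional errs by at least $x/2$, with probability at least $2/5$, at some member of $\mathcal F_\gamma$. This follows by testing at the midpoint.

### C.2 Hiding a rank-one perturbation

**Lemma 3.** *For $m\in\{1,n\}$, there are $\zeta\asymp\varepsilon_m$ and $\beta\in\{1/2,1\}$, not depending on $\alpha'$, with the following property. For every unit vector $w$ with $\|w\|_\infty\le2/\sqrt n$, there is a random $A=A^0+B$ such that:*

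1. *the intensities satisfy Assumption 1 and lie in $[\rho/4,3\rho/4]$;*
2. *the mixture law $\mathbb Q_w$ has $\mathcal D(\mathbb Q_w)\le n/(100m)$;*
3. *with probability $1-o(1)$, uniformly in $w$, we have $\|\int B\|\le\zeta$, $\|S-S^0\|\le2\zeta$, and*
$$S^\beta=(S^0)^\beta+\zeta H,\qquad \|H-ww^\top\|=o(1).$$

*Proof.* Put $c=1/32$. If the first term of $\varepsilon_m$ is the larger, take

$$\zeta=c(mD)^{-1/2},\qquad B=\zeta ww^\top,\qquad \beta=1/2 .$$

Then $n|B_{ij}|\le1/8$ and $S^{1/2}=A$. By (8), $\mathcal D(\mathbb Q_w)\le2c^2n/m$. Also $\|S-S^0\|\le\zeta+\zeta^2$. All three claims follow.

Otherwise take

$$M=\lceil(mL^4D^2)^{1/5}\rceil,\qquad \kappa=cL/M,\qquad \zeta=\kappa^2/2,\qquad \beta=1 .$$

Let $\omega_1,\dots,\omega_M$ be independent uniform elements of $\{\pm1\}^n$. On the $b$th of $M$ equal bins, set

$$B(t)=\kappa n^{-1/2}\sin(2\pi Mt)\,(w\omega_b^\top+\omega_bw^\top).$$

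This is continuous because it vanishes at the bin boundaries. Each $nB_{ij}$ is bounded by $4\kappa\le4c\sqrt\eta\le1/8$ and has Lipschitz constant at most $8\pi M\kappa\le L$. This proves the first claim.

For two independent draws $B,B'$, we have $\langle B,B'\rangle=\sum_b\omega_b^\top G\omega_b'$ for a fixed positive semidefinite $G$. Applying (8) on one bin, with an arbitrary vector in place of $\omega_b$, gives $\|G\|\le4D\kappa^2/M$. Since $\cosh x\le\mathrm e^{x^2/2}$,

$$\mathbb E\exp(\omega_b^\top G\omega_b')\le\mathbb E\exp(\|G\omega_b'\|^2/2)\le\exp(n\|G\|^2/2).$$

Multiplying over the bins proves the second claim:

$$\mathcal D(\mathbb Q_w)\le8nD^2\kappa^4/M\le8c^4n/m .$$

Finally, $\int B=0$, so $S=S^0+\int B^2$. With $\Gamma=(nM)^{-1}\sum_b\omega_b\omega_b^\top$, direct expansion gives

$$\int B^2=\zeta\,(ww^\top+\Gamma+ww^\top\Gamma+\Gamma ww^\top).$$

We have $\mathbb E\|\Gamma\|_F^2\le1/M+1/n=o(1)$, because $M\ge D^{2/5}$. Markov's inequality proves the third claim. ∎

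Write $t_a$ for the eigenvalue of $(S^0)^\beta$ associated with $u_a$. Since $P$ commutes with $S^\beta$, on the event in Lemma 3 we have

$$P(S^0)^\beta-(S^0)^\beta P=\zeta(HP-PH). \tag{9}$$

### C.3 The term $\varepsilon_n/\gamma$ and the eigenvalues

Take $m=n$ and $w=(u_d+u_{d+1})/\sqrt2$. Choose $\alpha'$ so that

$$\alpha^2-\alpha'^2=g:=\gamma+100\zeta .$$

For large $n$ we have $\alpha'\ge\alpha/2$. The base intensity belongs to $\mathcal F_\gamma$. On the event in Lemma 3, so does the alternative, by Weyl's inequality. Davis–Kahan gives $\|P-P^0\|\le4\zeta/g\le1/25$.

We have $u_{d+1}^\top(HP^0-P^0H)u_d=u_{d+1}^\top Hu_d=1/2+o(1)$ and $\|H\|\le2$. Thus (9) implies

$$(t_d-t_{d+1})\,u_{d+1}^\top Pu_d\ge\zeta\{1/2-4/25-o(1)\}\ge\zeta/4 .$$

For either value of $\beta$, $0<t_d-t_{d+1}\le g/\alpha$. Therefore

$$u_{d+1}^\top Pu_d\ge\frac{\alpha\zeta}{4g}\asymp\min\{1,\varepsilon_n/\gamma\}. \tag{10}$$

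This functional is zero at the base intensity. By (T2), the subspace risk is at least a constant times $\min\{1,\varepsilon_n/\gamma\}$.

For the eigenvalues, take $m=n$, $\alpha'=0$ and $w=u_1$. Then $s_1^\beta\ge u_1^\top S^\beta u_1\ge t_1+\zeta/2$. Hence $s_1\ge1/4+\zeta/2$, whereas the base value is $1/4$. By (T2), the eigenvalue risk is at least a constant times $\varepsilon_n$.

### C.4 The term $\varepsilon_1$

Take $m=1$, $\alpha'=0$ and $h=\lfloor n/2\rfloor$. The Varshamov–Gilbert bound [13, Lemma 2.9] gives at least $2^{h/8}$ words $v\in\{0,1\}^h$ at pairwise Hamming distance at least $h/8$. Define the unit vectors

$$w_v=h^{-1/2}(v_1,1-v_1,\dots,v_h,1-v_h),$$

with a final zero if $n$ is odd. Then $u_1^\top w_v=\sqrt{h/n}$, and $\|w_v-w_{v'}\|\ge1/2$ for distinct words. Adjacent entries of each $u_a$ differ by $O(n^{-3/2})$, so $\|P^0(w_v-w_{v'})\|=O(1/n)$.

On the event in Lemma 3, the alternative belongs to $\mathcal F_\gamma$ and $\|P-P^0\|=O(\zeta)=o(1)$. Multiply (9) by $I-P^0$ on the left and by $u_1$ on the right. Since $(I-P^0)(S^0)^\beta=0$, we get

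$$(I-P^0)Pu_1=y_v+o(\zeta),\qquad y_v=\frac{\zeta}{t_1}\sqrt{\frac hn}\,(I-P^0)w_v .$$

As $t_1\le1/2$, the deterministic vectors $y_v$ are more than $\zeta/2$ apart.

For any estimator, the events $\mathcal A_v=\{\|(I-P^0)\hat Pu_1-y_v\|<\zeta/4\}$ are therefore disjoint. One of them has $\mathbb P_0(\mathcal A_v)\le2^{-h/8}$, and (T1) gives

$$\mathbb Q_{w_v}(\mathcal A_v)^2\le\mathrm e^{n/100}\,2^{-h/8}=o(1).$$

Under this prior, with probability $1-o(1)$, the intensity lies in $\mathcal F_\gamma$ and $\|\hat P-P\|\ge\zeta/5$. The risk is thus at least a constant times $\varepsilon_1$. This completes the proof of Theorem 1. ∎

### C.5 Trajectories

Let $\mathcal R$ denote the minimax trajectory risk. We first show that $\mathcal R\gtrsim\varepsilon_*$.

Take $\alpha'=0$ and $\kappa=\varepsilon_*/8$. Alternative $i$ adds $\rho(\kappa-Lt)_+$ to each entry in row or column $i$ of $DA^0$. It moves $S$ by $O(n^{-1/2})$. It therefore belongs to $\mathcal F_\gamma$ and has $\|U^\top u_1\|\ge1/2$. By (8), its law $\mathbb Q_i$ satisfies

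$$\mathcal D(\mathbb Q_i)\le\frac{4D\kappa^3}{3L}\le\tfrac12\log n .$$

Under this alternative, $\|X_j(0)-X_j(1)\|$ is at least $\rho\sqrt n\,\kappa/2$ for $j=i$ and at most $\rho\kappa$ otherwise. If $\operatorname{err}(\hat X)<\kappa/10$, then $i$ is the unique maximiser of $\|\hat X_j(0)-\hat X_j(1)\|$. For some $i$, the event that $i$ is the unique maximiser has $\mathbb P_0$-probability at most $1/n$. By (T1), its $\mathbb Q_i$-probability is at most $n^{-1/4}$. Hence $\mathcal R\gtrsim\varepsilon_*$.

Next use the construction leading to (10). Let $\bar A=\int A$, and let $Y=\bar AU$, whose rows are $D^{-1}\int X_i$. Consider the rotation-invariant functional

$$\varphi=u_{d+1}^\top YY^\top u_d=u_{d+1}^\top\bar AP\bar Au_d .$$

It vanishes at the base intensity. Since $\|\bar A-A^0\|\le\zeta$, it is at least $\alpha\alpha'\,u_{d+1}^\top Pu_d-2\zeta$ at the alternatives.

Any $\hat X$ estimates $Y$, up to rotation, with Frobenius error at most $\operatorname{err}(\hat X)$. As $\|Y\|\le1$, it estimates $\varphi$ with error at most $2\operatorname{err}(\hat X)+\operatorname{err}(\hat X)^2$. By (10) and (T2),

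$$\mathcal R+\varepsilon_n\gtrsim\min\{1,\varepsilon_n/\gamma\}.$$

Since $\varepsilon_n\lesssim\varepsilon_*\lesssim\mathcal R$, Theorem 2 follows. ∎

## D Proof of Theorem 3

### D.1 Construction

Form $2d$ disjoint communities of size $h=\lfloor n/(2d)\rfloor$, and set all intensities outside them to zero. Within $d$ *pulsing* communities, every entry of $\Lambda(t)$ equals $\rho f(t)$. Within $d$ *steady* communities, every entry equals $\rho f_0$. Here

$$f(t)=\frac12+\frac{\sin(2\pi qt)}{2\pi},\qquad q=\lfloor L\rfloor,\qquad f_0^2=\int f^2-\chi,\qquad \chi=c_1(L/D)^{2/3},$$

where $c_1\le1/500$ is a small universal constant. Since $\int f^2=1/4+1/(8\pi^2)$, we have $f_0\ge0.51$, whereas $\int f=1/2$.

Assumption 1 holds. The nonzero eigenvalues of $S$ are $(h/n)^2\int f^2$ and $(h/n)^2f_0^2$, each with multiplicity $d$. This gives the stated bounds on $s_d$ and on the gap. The range of $U$ is spanned by the indicators of the pulsing communities, whose nodes have $\|X_i(t)\|=\rho\sqrt h\,f(t)$.

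Let $f_1,\dots,f_M$ be the averages of $f$ over $M$ equal bins. We claim that, for a universal $c_2>0$,

$$\int f^2-\frac1M\sum_{b=1}^Mf_b^2\ge c_2\min\{1,L/M\}^2. \tag{11}$$

The average of $\sin(2\pi qt)$ over a bin is its midpoint value times $(\sin x)/x$, where $x=\pi q/M$. If $M>2q$, the squared midpoint values have mean $1/2$. The left side of (11) is then $\{1-(\sin x)^2/x^2\}/(8\pi^2)$, which is of order $x^2$. If $M\le2q$, then $(\sin x)^2/x^2\le4/\pi^2<1/2$, and the left side is bounded below by a positive constant.

### D.2 The empirical eigenvalues

The matrix $\int\hat\Lambda^2$ is block diagonal. Fix $M\le n^2$ and one community, with profile $\phi\in\{f,f_0\}$ and bin averages $\phi_b$. Let $E_b$ be its centred symmetric count matrix in bin $b$. Put

$$\Omega=\rho(\mathbf 1\mathbf 1^\top-I),\quad D'=(h-1)\rho,\quad e=h^{-1/2}\mathbf 1,\quad \sigma^2=\frac1M\sum_b\phi_b^2,\quad G=\sum_b\phi_bE_b .$$

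Then $\sigma\in[1/2,1]$, and the block equals

$$\sigma^2\Omega^2+\Omega G+G\Omega+M\sum_bE_b^2. \tag{12}$$

By Lemma 2, each of the following bounds fails with probability at most $n^{-30}$:

$$\|G\|\lesssim\sqrt{D\log n},\qquad |e^\top Ge|\lesssim\sqrt{\log n},\qquad \|E_b\|^2\le R:=C\Big(\frac{D\log n}{M}+\log^2n\Big).$$

Since $\Omega=D'ee^\top-\rho(I-ee^\top)$, the first three terms of (12) differ in norm by $O(D\log n)$ from $yy^\top$, where $y=\sigma D'e+Ge/\sigma$. Moreover, $\|y\|^2=\sigma^2D'^2+O(D\log n)$.

For the last term, $\sum_b\mathbb EE_b^2=D'(\int\phi)I$. Let $T_b=E_b^2\,\mathbb 1\{\|E_b\|^2\le R\}$. As $\mathbb E\|E_b\|_F^4\lesssim n^4$, Cauchy–Schwarz shows that truncation changes the summed mean by $O(n^{-11})$. Also $\sum_b\mathbb ET_b^2\preceq RD\,I$. Applying Lemma 2 to $T_b-\mathbb ET_b$ gives

$$\Big\|\sum_bE_b^2-D'\Big(\int\phi\Big)I\Big\|\le C\big(\sqrt{RD\log n}+R\log n\big)\le\frac{D'}{1000}+C'R\log n .$$

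Because $\log^3n=o(D)$, the largest eigenvalue of (12) is within $MD'/500+O(D\log^2n)$ of

$$\sigma^2D'^2+MD'\int\phi .$$

By a union bound, this holds for all communities and all $M\le n^2$ with probability at least $1-1/n$.

Subtract the largest eigenvalue of any pulsing block from that of any steady block, and divide by $D'^2$. By (11), the result is at least

$$c_2\min\{1,L/M\}^2+\frac{M}{200D}-\chi-O\Big(\frac{\log^2n}{D}\Big).$$

For every $M$ we have $\min\{1,L/M\}^2+M/D\ge(L/D)^{2/3}$. The last term is $o((L/D)^{2/3})$, because $D\ge\log^7n$. The difference is therefore positive when $c_1$ is small enough.

Thus the top $d$ empirical eigenvectors all vanish on the pulsing communities. Hence $\hat U^\top U=0$, and $\hat X_i(t)=0$ for each of the $dh\ge n/3$ pulsing nodes. ∎

## E Proofs of the technical propositions

### E.1 Proof of Proposition 1

Constants in this proof are universal. Write $M=M_0\le2n^2$ and $p=1/12$. Concatenating over $\psi\in\Psi_0$, form the $n\times nM$ matrices

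$$\mathbf A=[A_\psi],\qquad \mathbf B=(pD)^{-1}[N(\psi)],\qquad \mathbf B'=(pD)^{-1}[N'(\psi)^\top].$$

The last two are independent, have independent entries and have mean $\mathbf A$. Each entry is $\sqrt M/(pD)$ times a Poisson variable of mean at most $p\rho/M$, so its variance is at most $1/(pDn)$. We have

$$\hat\Delta_0-\Delta_0=(\mathbf B-\mathbf A)\mathbf B'^\top+\mathbf A(\mathbf B'-\mathbf A)^\top. \tag{13}$$

Apply Lemma 2 to the row and column sums and take a union bound. Except with probability $n^{-20}$, both choices $H\in\{\mathbf A,\mathbf B'\}$ have row sums $O(\sqrt M)$ and column sums

$$O\big(M^{-1/2}+\sqrt M\log n/D\big)=O(1).$$

Their entries are nonnegative. Their columns therefore have Euclidean norm $O(1)$. Bounding $\|H\|^2$ by the product of the largest row and column sums gives $\|H\|^2\lesssim1+M\log n/D$.

For fixed $H$ with these properties, expand $(\mathbf B-\mathbf A)H^\top$ over the entries of $\mathbf B$. Lemma 2 applies with $R\lesssim\sqrt M/D\lesssim\eta$ and

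$$v=\frac{\max\{\|H\|_F^2,\ n\|H\|^2\}}{pDn}\lesssim\frac{\|H\|^2}{D}.$$

Apply this to the first term of (13), conditionally on $\mathbf B'$, and to the transpose of the second. With (5), we find that with probability at least $1-1/n$,

$$\|\hat\Delta_0-S\|\lesssim\sqrt{\log n/D}+\eta\log n .$$

For large $C_0$, this gives $\|\hat\Delta_0-S\|\le\theta/4$. Now $\|Q\hat\Delta_0\|$ is the $(k+1)$th singular value of $\hat\Delta_0$, which is at most $s_{k+1}+\theta/4$. Since $s_{k+1}\le1/(k+1)\le\theta/2$, we conclude that $\|QS\|\le\theta$. ∎

### E.2 Proof of Proposition 2

Say that a random $n\times n$ matrix $B$ has *type* $(a,\nu)$ if $\|\mathbb EB\|\le a$ and $\operatorname{Var}(y^\top Bx)\le\nu^2/n$ for all unit vectors $x,y$.

*Products.* Summing over an orthonormal basis of vectors $y$ gives $\mathbb E\|Bx\|^2\le a^2+\nu^2$. If $B_1,B_2$ are independent, of types $(a_1,\nu_1)$ and $(a_2,\nu_2)$, conditioning on $B_1$ gives

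$$n\operatorname{Var}(y^\top B_2B_1x)\le\nu_2^2(a_1^2+\nu_1^2)+a_2^2\nu_1^2\le\{(a_1+\nu_1)(a_2+\nu_2)-a_1a_2\}^2 .$$

By induction, a product of independent matrices of types $(a_s,\nu_s)$ has type

$$\Big(\prod_sa_s,\ \ \prod_s(a_s+\nu_s)-\prod_sa_s\Big). \tag{14}$$

*One factor.* Write $N(\psi)/(pD)=A_\psi+E_\psi$ and $N'(\psi)/(pD)=A_\psi+E_\psi'$. The entries of these errors are centred, with variance at most $v=1/(pDn)$. Within one level they are all independent, because the supports of the $\psi$ are disjoint. The contributions of $E_\psi A_\psi$, $A_\psi E_\psi'$ and $E_\psi E_\psi'$ are uncorrelated. Therefore

$$\operatorname{Var}(y^\top\hat\Delta_\ell x)\le\sum_{\psi\in\Psi_\ell}\big(v\|A_\psi x\|^2+v\|A_\psi y\|^2+nv^2\big)\le\frac1n\Big(\frac{2\|\Delta_\ell\|}{pD}+\frac{|\Psi_\ell|}{p^2D^2}\Big).$$

Multiply (1) by $\theta$. The independent factors in each summand are then $\theta\hat\Delta^{(r)}_{\ell_r}$ and $Q\hat\Delta^{(s)}_{\ell_s}$ for $s<r$. Use $p=1/(12r)$, the bounds in Section B.2, and $\|Q\Delta_0\|\le\theta+\eta$. Every factor of level $\ell$ has type $(a(\ell),\nu(\ell))$, where

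$$a(0)=2\theta,\qquad \nu(0)=5\sqrt{r/D}+17r\eta\le22\theta,$$

$$a(\ell)=4\eta\,4^{-\ell},\qquad \nu(\ell)=13r\eta\,2^{\ell/2}\qquad(\ell\ge1).$$

*Counting.* For $1\le q\le r\le K$,

$$\sum_{i<q}\binom Ki\le(K/r)^{q-1}(1+r/K)^K\le\mathrm e^r(K/r)^{q-1}. \tag{15}$$

*Variance.* We add the standard deviations of the summands, each multiplied by $\sqrt n$. By (14), the tuple with all levels zero contributes at most

$$r\,\nu(0)(24\theta)^{r-1}\le17r^2\,24^{r-1}\theta^{r-1}(D^{-1/2}+\eta).$$

There are $\binom rq\binom{h-1}{q-1}$ tuples with exactly $q\ge1$ nonzero levels and total $h$. Each contributes at most $(24\theta)^{r-q}(14r\eta)^q2^{h/2}$. For $h\le j\le K$, (15) and (4) give

$$\binom{h-1}{q-1}(r\eta)^{q-1}\le\mathrm e^r(K\eta)^{q-1}\le\mathrm e^r\theta^{q-1}.$$

Summing over $q$ and $h$, these tuples contribute at most $4r(48\mathrm e)^r\theta^{r-1}\eta\,2^{j/2}$. Since $17r^224^{r-1}+4r(48\mathrm e)^r\le1000^r$, dividing by $\theta$ proves the standard deviation bound.

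*Bias.* Expanding each $S$ in $Z_r$ as $\sum_\ell\Delta_\ell$ gives an absolutely convergent series. By independence of the folds, $\mathbb E\hat Z_{r,j}$ consists of exactly the terms with total level at most $j$. Hence

$$\theta\,\|\mathbb E\hat Z_{r,j}-Z_r\|\le\sum_{q=1}^r\binom rq(2\theta)^{r-q}(4\eta)^q\,T_q,\qquad T_q=\sum_{\substack{\ell_1,\dots,\ell_q\ge1\\ \ell_1+\dots+\ell_q>j}}4^{-(\ell_1+\dots+\ell_q)} .$$

The numbers $3\cdot4^{-\ell}$, $\ell\ge1$, form the geometric distribution with success probability $3/4$. So $3^qT_q$ is the probability of fewer than $q$ successes in $j$ trials. With (15),

$$T_q=3^{-q}4^{-j}\sum_{i<q}\binom ji3^i\le4^{-j}\,\mathrm e^rK^{q-1}.$$

Using $K\eta\le\theta$ once more, we obtain

$$\theta\,\|\mathbb E\hat Z_{r,j}-Z_r\|\le(8\mathrm e)^r\theta^{r-1}\eta\,4^{-j},$$

which proves the bias bound. ∎
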